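# Sharp moment and PAC-Bayesian inequalities for locally square integrable martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Delyon's exponential inequality, and in the PAC-Bayesian bounds built on it, an arbitrary martingale behaves like a conditionally symmetric one with quadratic variation $W_n=\frac13[M]_n+\frac23\langle M\rangle_n$. We ask whether this persists for sharp moment inequalities, and find the best constants comparing $\|M_n\|_p$ with $\|W_n^{1/2}\|_p$ for every $p>0$ and every Hilbert space. The upper constant is Davis's constant for Brownian motion, except for $2<p<3$, where it is $\sqrt3$. For $p\ne2$, no other convex combination of the two variations has the Brownian constant. We deduce a Burkholder-Rosenthal inequality with the optimal leading constant and a sharp PAC-Bayesian moment inequality.

**MSC:** 60G42; 60E15; 60G40

**Keywords:** martingale; quadratic variation; best constant; Burkholder-Rosenthal inequality; PAC-Bayesian inequality

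## 1 Introduction

This paper determines the best constants in the moment inequalities between a martingale and the process
$$W_n=\tfrac13[M]_n+\tfrac23\langle M\rangle_n ,$$
where $[M]_n$ and $\langle M\rangle_n$ are the total and the predictable quadratic variation. The question comes from Wang, Shen, Miao, Chen and Xu [1], who give two sets of PAC-Bayesian inequalities. The first concerns conditionally symmetric sequences and rests on a supermartingale of de la Peña [2]. The second concerns all locally square integrable martingales and rests on Delyon's inequality [3]
$$\exp(x-x^2/6)\le 1+x+x^2/3. \tag{1.1}$$
The two sets are identical, constants included, once $[M]_n$ is replaced by $W_n$. Is this peculiar to the exponential function, or does $W_n$ also remove the need for symmetry from sharp $L^p$ inequalities? Later work on such normalizations, for example Bercu and Touati [4] and Chugg *et al.* [5], uses exponential supermartingales, and we have not found the question there or elsewhere.

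Symmetry matters a great deal for $L^p$ inequalities. Davis [6] found the best constants for stopped Brownian motion, and G. Wang [7] showed that they hold for conditionally symmetric martingales, leaving aside the upper bound for $2<p<3$. The upper constant grows like $\sqrt p$. For general martingales and $p\ge2$, Burkholder [8] showed that the best constant in $\|M_n\|_p\le C\|[M]_n^{1/2}\|_p$ is $p-1$. With $\langle M\rangle_n$ in place of $[M]_n$, the best constant is $\sqrt{2/p}$ for $p\le 2$ [9], and there is none for $p>2$. Hitczenko [10] and Pinelis [11] recovered the order $\sqrt p$, up to an absolute factor, by adding a term for the largest increment.

We show that, with $W_n$, all three inequalities of [7] hold without symmetry and with unchanged constants. We also settle the range $2<p<3$ for $W_n$, and prove that the weight $1/3$ cannot be changed. The main tool is an extension of (1.1) to supersolutions of the backward heat equation that are convex in time. Section 2 contains the statements, and Section 3 the proofs.

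## 2 Main results

Let $(M_n)$ be a martingale for a filtration $(\mathcal F_n)$, with values in a real separable Hilbert space with norm $|\cdot|$, and with $M_0=0$. Put $X_k=M_k-M_{k-1}$, and assume that $\sigma_k^2=\mathbb E[|X_k|^2\mid\mathcal F_{k-1}]$ is finite. Then
$$[M]_n=\sum_{k=1}^n|X_k|^2,\qquad \langle M\rangle_n=\sum_{k=1}^n\sigma_k^2 .$$
We write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ for all $p>0$.

For real $q$, the equation
$$y''-sy'+qy=0 \tag{2.1}$$
has the solutions
$$\varphi_q(s)={}_1F_1(-q/2;1/2;s^2/2),\qquad \psi_q(s)=e^{s^2/4}D_q(s),$$
where $D_q$ is the parabolic cylinder function. For $p>0$, let $\nu_p$ be the smallest positive zero of $\varphi_p$, and let $z_p$ be the largest zero of $\psi_p$. Thus $\nu_2=z_2=1$, $z_3=\sqrt3$ and $z_4^2=3+\sqrt6$. It is known that $z_p\le2\sqrt p$ for $p\ge2$ [12]. Put $\kappa_p=\nu_p$ for $p\le2$ and $\kappa_p=z_p$ for $p\ge2$.

**Theorem 2.1** (Davis [6]; G. Wang [7]) *For a real Brownian motion $B$ and bounded stopping times $\tau$,*
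$$\|B_\tau\|_p\le\kappa_p\|\tau^{1/2}\|_p\quad(p>0),\qquad \nu_p\|\tau^{1/2}\|_p\le\|B_\tau\|_p\quad(p\ge2),$$
*and the constants are best possible. If $(M_n)$ is conditionally symmetric, both inequalities hold with $(M_n,[M]_n)$ in place of $(B_\tau,\tau)$, the first one provided $p\notin(2,3)$.*

None of the results below assumes symmetry or bounded increments.

### 2.1 Moment inequalities

**Theorem 2.2** *For all $p>0$ and $n\ge1$,*
$$\|M_n\|_p\le C_p\|W_n^{1/2}\|_p,\qquad 
C_p=\begin{cases}\nu_p,&0<p\le2,\\ \sqrt3,&2<p\le3,\\ z_p,&p\ge3.\end{cases} \tag{2.2}$$
*For $p\ge2$,*
$$\nu_p\|W_n^{1/2}\|_p\le\|M_n\|_p, \tag{2.3}$$
*while for $p<2$ no such inequality holds with a positive constant. All these constants are the best ones independent of $n$, already for real martingales.*

The best constant therefore jumps from $1$ to $\sqrt3$ at $p=2$, and stays there until it meets the Brownian constant at $p=3$. For $p\ge3$ and $M_n\in L^p$, we prove the stronger inequality
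$$\mathbb E|M_n|^p\le z_p^2\,\mathbb E\big[|M_n|^{p-2}W_n\big]. \tag{2.4}$$

The next theorem shows that the weights in $W_n$ are forced.

**Theorem 2.3** *Let $p>0$, $p\ne2$, and let $\theta\in[0,1]$, $\theta\ne1/3$. There are a real martingale with finite moments of all orders and an integer $n$ such that*
$$\|M_n\|_p>\kappa_p\big\|\big(\theta[M]_n+(1-\theta)\langle M\rangle_n\big)^{1/2}\big\|_p .$$

### 2.2 Burkholder-Rosenthal and PAC-Bayesian inequalities

Let $X_n^*=\max_{k\le n}|X_k|$.

**Theorem 2.4** *For $p\ge3$,*
$$\|M_n\|_p\le z_p\|\langle M\rangle_n^{1/2}\|_p+4p\|X_n^*\|_p .$$
*The constant $z_p$ cannot be lowered, whatever finite constant replaces $4p$.*

The inequalities of [10, 11] have coefficients $K\sqrt p$ and $Kp$ with an absolute constant $K$. The method of [11] also covers 2-smooth Banach spaces, but it gives large constants; see the discussion in [13].

Now let $\{(M_n(h)):h\in\mathbb H\}$ be a family of martingales as above, jointly measurable in $(\omega,h)$. Let $\mu$ be a fixed prior distribution on $\mathbb H$.

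**Theorem 2.5** *Let $p>1$, $p'=p/(p-1)$, $\delta\in(0,1)$ and $N\ge1$. With probability at least $1-\delta$, simultaneously for all $n\le N$ and all distributions $\rho$ with $d\rho/d\mu\in L^{p'}(\mu)$,*
$$\mathbb E_{\rho(h)}|M_n(h)|\le C_p\left\|\frac{d\rho}{d\mu}\right\|_{L^{p'}(\mu)}\left(\frac{\mathbb E_{\mu(h)}\mathbb E\,W_N(h)^{p/2}}{\delta}\right)^{1/p}.$$
*For each $p$ and $\delta$, no smaller constant is valid for all families and all $N$.*

The change of measure used here is that of Alquier and Guedj [14]. What is new is the optimal constant for general martingales.

## 3 Proofs of the main results

We use Burkholder's method of special functions [8, 15]. The functions built from $\varphi_p$ and $\psi_p$ come from [6, 7]. We begin with three lemmas, the first of which reduces to (1.1) for $f(y,t)=e^{\pm y-t/2}$.

**Lemma 3.1** *Let $f\in C^1(\mathbb R\times(0,\infty))$ be convex in $t$. Suppose that $f_y$ is locally Lipschitz and that $2f_t+f_{yy}\le0$ almost everywhere. Then, for $b\ge0$ and $t>0$,*
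$$f(b,t+b^2/3)\le f(0,t)+bf_y(0,t)-\tfrac23b^2f_t(0,t).$$

*Proof* Mollification preserves convexity in $t$ and the differential inequality, and converges locally in $C^1$. So we may assume that $f$ is smooth, and also that $b>0$.

Let $\tau$ be the exit time of $B$ from $(-\varepsilon,b)$. By Itô's formula, $f(B_{s\wedge\tau},t+s\wedge\tau)$ is a supermartingale. By convexity it is bounded below by $-C(1+\tau)$, so Fatou's lemma gives
$$\mathbb Ef(B_\tau,t+\tau)\le f(0,t).$$
Optional stopping gives $\mathbb E\tau=\mathbb EB_\tau^2=\varepsilon b$ and $3\mathbb E[\tau B_\tau]=\mathbb EB_\tau^3$. Since $B_\tau$ takes only two values, these identities determine
$$\mathbb E[\tau\mid B_\tau]=(B_\tau^2+2\varepsilon b)/3 .$$
Now $\mathbb P(B_\tau=b)=\varepsilon/(b+\varepsilon)$, and Jensen's inequality yields
$$\varepsilon\Big[f\Big(b,t+\frac{b^2+2\varepsilon b}3\Big)-f(0,t)\Big]+b\Big[f\Big(-\varepsilon,t+\frac{\varepsilon^2+2\varepsilon b}3\Big)-f(0,t)\Big]\le0 .$$
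Divide by $\varepsilon$ and let $\varepsilon\to0$. □

**Remark 3.1** The idea of expressing conditional moments of a Brownian clock through the total and predictable variations is due to Mykland [16], who used it for asymptotic expansions. We need it only for one two-valued step.

Call $u\in C^1((0,\infty)^2)$ *admissible* if it is obtained by gluing two smooth functions on $(0,\infty)^2$ along a parabola $r=b\sqrt t$, and if, off that parabola,
$$u_{tt}\ge0,\qquad 2u_t+u_{rr}\le0,\qquad 2u_t+u_r/r\le0. \tag{3.1}$$
Such a function is convex in $t$, and $u_r$ is locally Lipschitz.

**Lemma 3.2** *Let $u$ be admissible, let $\eta>0$, and put*
$$Y_k=u\big((\eta^2+|M_k|^2)^{1/2},\ \eta^2+W_k\big).$$
*If $Y_1,\dots,Y_n$ have integrable negative parts, then $\mathbb EY_n\le u(\eta,\eta^2)$.*

*Proof* Put $U(x,t)=u((\eta^2+|x|^2)^{1/2},t)$. Fix $x$ and a unit vector $e$, and let $r(y)=(\eta^2+|x+ye|^2)^{1/2}$. Then $|r'|\le1$ and $r'^2+rr''=1$. Hence $f(y,t)=U(x+ye,t)$ satisfies
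$$f_{yy}=r'^2u_{rr}+(1-r'^2)u_r/r\le-2f_t$$
almost everywhere. By Lemma 3.1, for every vector $d$,
$$U(x+d,t+|d|^2/3)\le U(x,t)+\nabla_xU(x,t)\cdot d-\tfrac23|d|^2U_t(x,t).$$
Take $x=M_{k-1}$, $d=X_k$ and $t=\eta^2+W_{k-1}+\frac23\sigma_k^2$. Convexity in $t$ gives
$$\mathbb E[Y_k\mid\mathcal F_{k-1}]\le U(x,t)-\tfrac23\sigma_k^2U_t(x,t)\le U\big(x,t-\tfrac23\sigma_k^2\big)=Y_{k-1}.$$
To take expectations, first restrict to the event on which all the $\mathcal F_{k-1}$-measurable quantities above are bounded by $L$. Then let $L\to\infty$, using the integrability of the negative parts. □

If $y$ solves (2.1) with $q=p$, write
$$\widehat y(r,t)=t^{p/2}y(r/\sqrt t).$$
Then $2\widehat y_t+\widehat y_{rr}=0$, and so $4\widehat y_{tt}=\widehat y_{rrrr}$. Consequently $\widehat y$ satisfies (3.1) wherever, at $s=r/\sqrt t$,
$$y''''(s)\ge0\quad\text{and}\quad sy''(s)\ge y'(s). \tag{3.2}$$
The second condition says that $y$ is a convex function of $s^2$.

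**Lemma 3.3**

(i) *For $0<p<2$, the function $-\varphi_p$ satisfies (3.2) on $[0,\infty)$.*

(ii) *For $p>2$, the function $\varphi_p$ satisfies (3.2) on $[0,\nu_p]$, and $\nu_p\le1$.*

(iii) *For $p\ge3$, the function $\psi_p$ satisfies (3.2) on $[z_p,\infty)$. Moreover, $\psi_p'(z_p)>0$ and $z_p\ge\sqrt{2p-3}$.*

*Proof* The function $\varphi_q$ is the even solution of (2.1) equal to $1$ at $0$. Differentiating (2.1) twice gives $\varphi_q''=-q\varphi_{q-2}$, so
$$\varphi_p''''=p(p-2)\varphi_{p-4}.$$
For $q\le0$, the power series shows that $\varphi_q>0$. For $q<p$, Sturm's comparison theorem gives $\varphi_q\ge0$ on $[0,\nu_p]$. This proves the first condition of (3.2) in (i) and (ii). Since $\varphi_2=1-s^2$, it also gives $\nu_p\le1$ for $p>2$. For even $y$, the second condition follows from the first, because $y'(0)=y'''(0)=0$ and $(sy''-y')'=sy'''$.

For (iii) we use the standard relations [17, Chapter 12]
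$$\psi_q'=q\psi_{q-1},\qquad \psi_q=s\psi_{q-1}-(q-1)\psi_{q-2},\qquad \psi_q(s)\sim s^q\quad(s\to\infty).$$
They imply
$$\psi_{q-1}(s)=e^{s^2/2}\int_s^\infty e^{-x^2/2}\psi_q(x)\,dx .$$
By induction, $\psi_{p-j}>0$ on $[z_p,\infty)$ for every integer $j\ge1$. On that interval we therefore have $\psi_p'>0$, $\psi_p''''\ge0$, and also $s>0$, since $z_p\psi_{p-1}(z_p)=(p-1)\psi_{p-2}(z_p)$. Further,
$$s\psi_p''-\psi_p'=p(p-2)(s\psi_{p-2}+\psi_{p-3})>0 .$$
Finally, at $s=z_p$, two more applications of the recurrence give
$$(p-2)z_p\psi_{p-3}=(z_p^2-p+1)\psi_{p-2},\qquad (p-2)(p-3)\psi_{p-4}=(z_p^2-2p+3)\psi_{p-2}.$$
Hence $z_p^2\ge2p-3$. □

For $2<p<3$ we use a function that is concave in its second variable, so a separate argument is needed. Put $\alpha=p-2\in(0,1)$ and, for $r,s\ge0$,
$$g(r,s)=r^\alpha(r^2-s),\qquad v(r,s)=\min_{R\ge r}g(R,s).$$
The minimum is attained at $R=\max(r,r_s)$, where $r_s=\sqrt{\alpha s/p}$. The function $v$ is nondecreasing in $r$, and it is nonincreasing and concave in $s$. Young's inequality $R^\alpha s\le\frac\alpha pR^p+\frac2ps^{p/2}$ shows that
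$$v(r,s)\ge\tfrac2p\big(r^p-s^{p/2}\big). \tag{3.3}$$

**Lemma 3.4** *For a vector $x$ and $s>0$, put*
$$A=\frac2s\big(v(|x|,0)-v(|x|,s)\big),\qquad \ell=(p|x|^2-\alpha s)_+|x|^{\alpha-2}x,$$
*with $\ell=0$ if $x=0$. Then, for every vector $d$,*
$$v(|x+d|,s+|d|^2)\le v(|x|,s)+\ell\cdot d+A|d|^2. \tag{3.4}$$

*Proof* The substitution $(x,d,s)\mapsto(\lambda x,\lambda d,\lambda^2s)$ multiplies both sides by $\lambda^p$. We may thus assume that $\max(|x|,r_s)=1$. Put $a=|x|\le1$ and $\beta=p-\alpha s\in[0,3)$, and note that $v(a,s)=1-s$.

Consider
$$F(r)=g\big(r,s+(r-a)^2\big)=r^\alpha(2ar-a^2-s).$$
We have $F(1)\le1-s$ and $F'(1)=\alpha F(1)+2a\le\beta$. Since $\alpha(a^2+s)\le2(\alpha+1)$, for $r\ge1$ we also have
$$F''(r)=2a\alpha(\alpha+1)r^{\alpha-1}+\alpha(1-\alpha)(a^2+s)r^{\alpha-2}\le4(1-\alpha+\alpha a).$$
Therefore
$$F(r)\le1-s+\beta(r-1)+2(1-\alpha+\alpha a)(r-1)^2,\qquad r\ge1. \tag{3.5}$$

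*Case 1: $a<1$.* Here $r_s=1$, so $s=p/\alpha$, $\beta=0$ and $\ell=0$. From $a^p\ge1-p(1-a)$ we get
$$A=\frac{2\alpha a^p+4}{p}\ge2(1-\alpha+\alpha a).$$
Let $r=a+|d|\ge|x+d|$. If $r\le1$, the left side of (3.4) is at most $v(1,s)=1-s$. If $r>1$, it is at most $F(r)$, and (3.5) gives $F(r)\le1-s+A|d|^2$.

*Case 2: $a=1$.* Here $A=2$ and $\ell=\beta x$. Let $r=|x+d|$, so that $x\cdot d=(r^2-1-|d|^2)/2$ and $|d|^2\ge(r-1)^2$. For fixed $r$, the left side of (3.4) is nonincreasing in $|d|^2$. The right side is increasing in $|d|^2$, because $\beta<4$. It is thus enough to prove
$$v\big(r,s+(r-1)^2\big)\le1-s+\beta(r-1)+2(r-1)^2. \tag{3.6}$$
For $r\ge1$ this follows from (3.5).

Let $r=1-w$ with $0\le w\le1$. The left side of (3.6) is nonincreasing in $w$, and the right side is nondecreasing for $w\ge\beta/4$. So we may assume that $w\le\beta/4<1$. Then
$$\alpha(s-1+2w)=2-\beta+2\alpha w\le2(1-w).$$
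The binomial coefficients of $(1-w)^\alpha$ after the first are negative and decrease in absolute value. Hence
$$(1-w)^\alpha=1-\alpha w-\zeta,\qquad 0\le\zeta\le\frac{\alpha(1-\alpha)w^2}{2(1-w)} .$$
The left side of (3.6) is therefore at most
$$F(1-w)=1-s-\beta w+2\alpha w^2+\zeta(s-1+2w)\le1-s-\beta w+(1+\alpha)w^2 .$$
This proves (3.6). □

The last lemma turns Brownian examples into discrete ones.

**Lemma 3.5** *Let $\tau$ be a stopping time bounded by an integer $L$. Put $M_k=B_{\tau\wedge(k/j)}$ and $n=jL$, so that $M_n=B_\tau$. As $j\to\infty$, we have $[M]_n\to\tau$, $\langle M\rangle_n\to\tau$ and $X_n^*\to0$ in every $L^q$, $q<\infty$.*

*Proof* The first limit is the classical approximation of quadratic variation. For the second, $\sigma_k^2\le j^{-1}\mathbf 1\{\tau>(k-1)/j\}$. So $\tau+1/j-\langle M\rangle_n$ is nonnegative, uniformly bounded, and has mean $1/j$. For the third, $\sum_k\mathbb E|X_k|^q=O(j^{1-q/2})$ when $q>2$. □

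*Proof of Theorem 2.2* For $p\ge2$, if either $\|M_n\|_p$ or $\|W_n^{1/2}\|_p$ is finite, then $X_1,\dots,X_n\in L^p$ and both are finite. We assume this. For $p<2$ we assume $\mathbb EW_n^{p/2}<\infty$. The case $p=2$ is the identity $\mathbb E|M_n|^2=\mathbb EW_n$.

Each function $u$ below satisfies $u(\eta,\eta^2)=\eta^pu(1,1)$. In each case, the lower bound that we prove for $u$ supplies the integrability required in Lemma 3.2.

*The upper bound for $p\ge3$.* Write $z=z_p$ and $G(r,t)=r^{p-2}(r^2-z^2t)$. Define
$$u=G\quad\text{for } r\le z\sqrt t,\qquad u=\frac{2z^{p-1}}{\psi_p'(z)}\,\widehat\psi_p\quad\text{for } r\ge z\sqrt t .$$
Both pieces vanish on the parabola and have the same $r$-derivative there, so $u\in C^1$. The second piece satisfies (3.1) by Lemma 3.3(iii). For the first, $G_{tt}=0$, and $z^2t\ge r^2$ gives
$$2G_t+G_{rr}\le\big(p(p-1)-(p-2)(p-3)-2z^2\big)r^{p-2}=2(2p-3-z^2)r^{p-2}\le0,$$
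$$2G_t+G_r/r\le2(1-z^2)r^{p-2}\le0 .$$
Thus $u$ is admissible. The convex function $u(r,\cdot)$ agrees with the affine function $G(r,\cdot)$ for large $t$, so $u\ge G$ everywhere. Lemma 3.2 and dominated convergence as $\eta\to0$ give $\mathbb EG(|M_n|,W_n)\le0$. This is (2.4), and Hölder's inequality gives (2.2).

*The upper bound for $2<p<3$.* Put $S_k=3W_k$. Apply Lemma 3.4 with $x=M_{k-1}$, $d=X_k$ and $s=S_{k-1}+2\sigma_k^2$. On $\{s>0\}$, concavity gives
$$\mathbb E\big[v(|M_k|,S_k)\mid\mathcal F_{k-1}\big]\le\Big(1-\frac{2\sigma_k^2}s\Big)v(|x|,s)+\frac{2\sigma_k^2}s\,v(|x|,0)\le v(|M_{k-1}|,S_{k-1}).$$
On $\{s=0\}$ we have $X_k=0$, and the two outer expressions are equal. Hence $\mathbb Ev(|M_n|,S_n)\le v(0,0)=0$. By (3.3), $\mathbb E|M_n|^p\le\mathbb E(3W_n)^{p/2}$.

*The upper bound for $p<2$.* Write $\nu=\nu_p$ and $c=p\nu^{p-1}/|\varphi_p'(\nu)|$. By Lemma 3.3(i), $u=-c\widehat\varphi_p$ is admissible. As functions of $s^2$, $-c\varphi_p(s)$ is convex and $s^p-\nu^p$ is concave, and they are tangent at $s=\nu$. Therefore $u\ge r^p-\nu^pt^{p/2}$. Apply Lemma 3.2 and let $\eta\to0$.

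*The lower bound for $p>2$.* With the same definitions of $\nu$ and $c$, let
$$u=c\widehat\varphi_p\quad\text{for } r\le\nu\sqrt t,\qquad u=\nu^pt^{p/2}-r^p\quad\text{for } r\ge\nu\sqrt t .$$
Then $u\in C^1$, and the first piece satisfies (3.1) by Lemma 3.3(ii). For the second piece, $u_{tt}\ge0$ and
$$2u_t\le p\nu^2r^{p-2}\le-u_r/r\le-u_{rr}.$$
On $[0,\nu]$, the function $c\varphi_p(s)$ is convex in $s^2$ and tangent at $\nu$ to $\nu^p-s^p$, which is concave in $s^2$. Hence $u\ge\nu^pt^{p/2}-r^p$ everywhere. Lemma 3.2 with $\eta\to0$ gives (2.3).

*Sharpness.* The constants $\nu_p$ and $z_p$ are best possible by Theorem 2.1 and Lemma 3.5. For the remaining claims, let $n=1$, and let $X_1$ be centered with values $1$ and $-\varepsilon$. Then $\sigma_1^2=\varepsilon$ and $\mathbb P(X_1=1)=\varepsilon/(1+\varepsilon)$. For $p>2$, as $\varepsilon\to0$,
$$\mathbb E|M_1|^p\sim\varepsilon,\qquad \mathbb EW_1^{p/2}\sim3^{-p/2}\varepsilon .$$
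So the upper constant is at least $\sqrt3$. For $p<2$, we have $\mathbb E|M_1|^p\le\varepsilon+\varepsilon^p=o(\varepsilon^{p/2})$, while $W_1\ge2\varepsilon/3$. So no lower bound holds. □

*Proof of Theorem 2.3* Put $V(x,t)=|x|^p-\kappa_p^pt^{p/2}$. We move a point $(x,t)$ from $(0,0)$ by a bounded number of moves of two kinds.

- A *Brownian move* adds $(B_\tau,\tau)$, where $B$ is a fresh Brownian motion and $\tau$ is a stopping time.
- A *jump* adds $\big(\sqrt t\,\xi,\ t(\theta\xi^2+(1-\theta)\mathbb E\xi^2)\big)$, where $\xi$ is a fresh copy of a fixed centered two-valued variable.

Suppose that the stopping times are bounded, and discretize each Brownian move by Lemma 3.5. The terminal point is then the limit, in every $L^q$, of pairs $(M_n,\theta[M]_n+(1-\theta)\langle M\rangle_n)$. It therefore suffices to obtain $\mathbb EV>0$ at the terminal point with bounded stopping times.

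Let $y=\psi_p$ and $I=(z_p,\infty)$ if $p>2$. Let $y=\varphi_p$ and $I=(-\nu_p,\nu_p)$ if $p<2$. Then $y>0$ on $I$. Since $y$ is not a polynomial of degree at most two, we can fix $s_0\in I$ with $y'''(s_0)\ne0$. Call $x/\sqrt t$ the *ratio*.

From a point $(x,t)$ with ratio in $I$, make a Brownian move until the ratio equals $s_0$ (a *success*) or leaves $I$. If $T$ is the final time coordinate, then
$$\mathbb E[T^{p/2};\text{success}]=\widehat y(x,t)/y(s_0). \tag{3.7}$$
Indeed, in logarithmic time the ratio is a diffusion with generator $\frac12(\partial_s^2-s\partial_s)$. Its Doob transform by the local martingale $\widehat y$ is a diffusion on $I$ with scale density $e^{s^2/2}/y(s)^2$. This density is not integrable at either end of $I$. So the transformed diffusion is recurrent and hits $s_0$ with probability one, which is (3.7).

Take $\xi=\varepsilon\xi_0$, where $\xi_0$ is centered and two-valued with $\mathbb E\xi_0^3\ne0$. Taylor's formula and $2\widehat y_t=-\widehat y_{xx}$ give
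$$\mathbb E\,\widehat y\big(s_0+\xi,\ 1+\theta\xi^2+(1-\theta)\mathbb E\xi^2\big)=y(s_0)+\frac{1-3\theta}6\,y'''(s_0)\,\varepsilon^3\,\mathbb E\xi_0^3+O(\varepsilon^4).$$
Write the left side as $\gamma y(s_0)$. Choose $\varepsilon$ small and of suitable sign, so that a jump from ratio $s_0$ keeps the ratio in $I$, and so that $\gamma>1$ if $p>2$ and $\gamma<1$ if $p<2$.

A *cycle* starts at ratio $s_0$ and consists of a jump followed by the Brownian move above. By (3.7) and scaling, a cycle started at time $t$ satisfies
$$\mathbb E[T^{p/2};\text{success}]=\gamma t^{p/2}.$$
We always halt after an unsuccessful Brownian move.

Let $p>2$. Cut each cycle off when its time coordinate has been multiplied by $L$. For large $L$, monotone convergence shows that $\gamma$ is replaced by some $\gamma_1>1$. Start with a Brownian move that stops at the first $t\in[1,2]$ with ratio $s_0$, and halt at $t=2$ if there is none. Then perform up to $j$ cycles. An unsuccessful cycle ends with ratio at least $z_p$, where $V\ge0$. Hence
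$$\mathbb EV\ge-C+c\gamma_1^j$$
with $c>0$ and $C$ independent of $j$. This is positive for large $j$.

Let $p<2$. Run Brownian motion until $t=1$, and halt if $|x|\ge\nu_p$. Otherwise make the Brownian move of (3.7), and then perform up to $j$ cycles. Unsuccessful moves end with $V=0$, so for large $j$,
$$\mathbb EV\ge\mathbb E\big(|B_1|^p-\nu_p^p\big)_+-C\gamma^j>0 .$$
It remains to bound the stopping times. On each of $[-\nu_p,s_0]$ and $[s_0,\nu_p]$, equation (2.1) with $q=p$ has a strictly positive solution: add to $y$ a small multiple, of suitable sign, of an independent solution. Optional stopping and Fatou's lemma then give $\mathbb ET^{p/2}\le Ct^{p/2}$ for each Brownian move after time $1$. So the terminal time has a finite moment of order $p/2$. Also $|V|\le\nu_p^pt^{p/2}$ while the ratio is in $[-\nu_p,\nu_p]$. By dominated convergence, halting as soon as $t\ge L$ preserves $\mathbb EV>0$ when $L$ is large. □

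*Proof of Theorem 2.4* We may assume $X_n^*\in L^p$. Put $q=p/2$, $a_k=|X_k|^2$ and $b=\|\langle M\rangle_n^{1/2}\|_p$.

We use the standard symmetrization by a tangent sequence. Take independent uniform variables $U_k$, independent of $\mathcal F_n$. Let $a_k'$ be the conditional quantile function of $a_k$ given $\mathcal F_{k-1}$, evaluated at $U_k$, and put $\mathcal G_k=\mathcal F_k\vee\sigma(U_1,\dots,U_k)$. Given $\mathcal G_{k-1}$, the variables $a_k$ and $a_k'$ are independent and identically distributed. Put
$$Z=\sum_{k=1}^n(a_k-a_k'),\qquad m=\|Z\|_q,\qquad a^*=\max_{k\le n}\max(a_k,a_k').$$
Since $\mathbb E[Z\mid\mathcal F_n]=[M]_n-\langle M\rangle_n$, we have
$$\|W_n\|_q\le b^2+\frac m3,\qquad \Big\|\sum_{k}(a_k+a_k')\Big\|_q=\|2[M]_n-Z\|_q\le2b^2+3m. \tag{3.8}$$

For $t>0$, let $T$ be the first $k$ with $\max(a_k,a_k')>t$. As $\{T\ge k\}\in\mathcal G_{k-1}$,
$$\mathbb P(T=k)\le2\,\mathbb P(T\ge k,\ a_k>t)=2\,\mathbb P(T=k,\ a_k>t).$$
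Summing over $k$ gives $\mathbb P(a^*>t)\le2\,\mathbb P(\max_ka_k>t)$. Hence $\|a^*\|_q^{1/2}\le2^{1/p}\|X_n^*\|_p$.

The differences $a_k-a_k'$ are conditionally symmetric, and
$$m\le2\sqrt q\,\Big\|\Big(\sum_k(a_k-a_k')^2\Big)^{1/2}\Big\|_q .$$
For $q\ge3$ this follows from Theorem 2.1 and $z_q\le2\sqrt q$. For $3/2\le q\le3$ it follows from Burkholder's square function inequality [8], whose constant $\max\{q-1,1/(q-1)\}$ is then at most $2$.

Now $\sum_k(a_k-a_k')^2\le a^*\sum_k(a_k+a_k')$. By (3.8) and the Cauchy-Schwarz inequality,
$$m\le c\sqrt{2b^2+3m},\qquad\text{where } c=2^{1/p}\sqrt{2p}\,\|X_n^*\|_p .$$
Thus $m\le3c^2+\sqrt2\,bc$, and (3.8) gives $\|W_n^{1/2}\|_p\le b+c$. Theorem 2.2 now proves the inequality, since
$$z_pc\le2^{11/6}p\|X_n^*\|_p\le4p\|X_n^*\|_p .$$

By Lemma 3.5, an inequality with leading constant $C$ and any finite second constant implies $\|B_\tau\|_p\le C\|\tau^{1/2}\|_p$ for all bounded $\tau$. Theorem 2.1 then gives $C\ge z_p$. □

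*Proof of Theorem 2.5* We may assume that $Q=\mathbb E_{\mu(h)}\mathbb EW_N(h)^{p/2}$ is finite. The process $Z_n=\mathbb E_{\mu(h)}|M_n(h)|^p$, $n\le N$, is a submartingale, and $\mathbb EZ_N\le C_p^pQ$ by Theorem 2.2. By Doob's maximal inequality, $\max_{n\le N}Z_n\le C_p^pQ/\delta$ with probability at least $1-\delta$. The bound follows from Hölder's inequality
$$\mathbb E_{\rho(h)}|M_n(h)|\le\|d\rho/d\mu\|_{L^{p'}(\mu)}\,Z_n^{1/p}. \tag{3.9}$$

Now let $0<C<C_p$. By Theorem 2.2, there are a real martingale $M$ in $L^p$, an integer $N$ and $\lambda\in(1,1/\delta)$ with $\mathbb E|M_N|^p>\lambda C^p\,\mathbb EW_N^{p/2}$. Let $\mu$ be uniform on $\mathbb H=\{1,\dots,j\}$. Put $M(h)=\mathbf 1_EM^{(h)}$, where the $M^{(h)}$ are independent copies of $M$ and $E\in\mathcal F_0$ is an independent event of probability $\lambda\delta$. Then $Q/\delta=\lambda\,\mathbb EW_N^{p/2}$. By the law of large numbers,
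$$\mathbb P(Z_N>C^pQ/\delta)\to\lambda\delta>\delta\qquad(j\to\infty).$$
Equality holds in (3.9) at $n=N$ when $d\rho/d\mu$ is proportional to $|M_N(h)|^{p-1}$. So the bound with constant $C$ fails with probability greater than $\delta$ for large $j$. □
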